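# The Cost of Overlapping Incompatibility Cliques for Total Completion Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** On $m$ identical machines, disjoint incompatibility cliques of size at most $m$ do not increase the optimal total completion time. This follows from an algorithm of Jansen, Lassota, Maack, and Pikies. We ask how large the increase can be when the cliques overlap but every job still conflicts with fewer than $m$ others. If each job lies in at most $d$ cliques, we prove that the increase is $O(d^8 m\log^3 m)\,p_{\max}$, regardless of the number of jobs. An increase of $\Omega(m)\,p_{\max}$ occurs already for $d=2$ whenever $3$ divides $m$. For every incompatibility graph of maximum degree less than $m$, a schedule with increase $m^{O(1)}p_{\max}$ can be found in expected polynomial time. Deciding whether the increase is zero for such a graph is NP-complete for every $m\ge3$. The degree condition is sharp: with $m$ conflicts per job, no bound of the form $f(m)\,p_{\max}$ holds. The upper bounds rest on an ordered counterpart of the Hajnal–Szemerédi theorem: every ordered graph of maximum degree less than $m$ has a proper $m$-coloring that is balanced up to $m^{O(1)}$ on all prefixes at once.

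## 1 Introduction

Suppose that a computing center must keep certain groups of jobs on separate processors, so that a single fault cannot hit a group twice. A job may belong to several groups. For example, it may be one of the replicas of a computation and also one of the jobs that hold a share of some key. The operator would like to know how much waiting time these rules add. For disjoint groups that can be separated at all, they add none. We study how much of this guarantee survives when the groups overlap.

**Problem.** We are given $m\ge2$ identical machines and jobs $J=[n]$ with processing times $p_{\max}=p_1\ge\dots\ge p_n\ge0$. We are also given an incompatibility graph $G$ on $J$ with maximum degree $\Delta$. A schedule is a map $\sigma:J\to[m]$, and each machine runs its jobs shortest first. The schedule is *feasible* if it is a proper coloring of $G$.

Let $\mathrm{OPT}_0$ be the minimum of $\sum C_j$ when $G$ is ignored. The *excess* of a schedule is $\sum C_j-\mathrm{OPT}_0$. The excess of an instance is the least excess of a feasible schedule.

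We measure overlap by the least integer $d\ge1$ such that no job has more than $d$ pairwise nonadjacent neighbors. If $G$ is a union of cliques and each job lies in at most $k$ of them, then $d\le k$. Disjoint cliques are exactly the case $d=1$, and they admit a feasible schedule exactly when $\Delta<m$. Our question is how large the excess can be if we keep the condition $\Delta<m$ and drop disjointness.

**Related Work.** Disjoint cliques were studied for the makespan by Das and Wiese [6] and for total completion time by Jansen, Lassota, Maack, and Pikies [12]. The algorithm for $P|\mathrm{cliques}|\sum C_j$ in [12] rearranges a round robin schedule without changing its cost. Hence the excess is zero for $d=1$.

Two classical coloring theorems also give zero excess. The Hajnal–Szemerédi theorem [8] does so for $\Delta<m$ if all processing times are equal. For arbitrary processing times, it suffices that $m$ is at least the strong chromatic number of $G$. Alon [1] bounded this number by $O(\Delta)$, and Haxell [10] by $3\Delta-1$. Haviv [9] recently used strong colorings to obtain fair allocations in the same range.

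Less is known at $m=\Delta+1$, and the existing results concern machine loads. Pemmaraju and Srinivasan [16] give each machine roughly a $1-1/e$ fraction of the average load when the jobs are small. Hummel and Hetland [11] balance the loads up to one job for special graphs and show that this fails in general. The closest work is that of Barman and Viswanathan [2]. For $m\ge\Delta+1$ they balance the loads within a factor $2$, up to one job. Their factors close to $1$ need at least $2\Delta$ machines even for small jobs, and their colorings that are equitable on all parts of a partition need at least $6\Delta$.

**Results and Methodology.** Table 1 lists our results.

| Setting | Result | Theorem |
|---|---|---|
| $\Delta<m$, no $m$-clique, each processing time occurs at least $cm^{16}$ times | excess $0$, expected polynomial time | 6 |
| $\Delta<m$ | excess $m^{O(1)}p_{\max}$, expected polynomial time | 8 |
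| $\Delta<m$, $d=2$, $m$ divisible by $3$ | excess can be $\Omega(m)\,p_{\max}$ | 9 |
| $\Delta=m$, $d=2$, $m$ fixed | excess can be $\Omega(\log n/\log\log n)\,p_{\max}$ | 10 |
| $\Delta<m$, $m\ge3$ fixed | deciding zero excess is strongly NP-complete | 11 |
| $\Delta<m$ | excess $O(d^8m\log^3m)\,p_{\max}$ (existence) | 12 |

*Table 1. Summary of the results. Here $c$ is an absolute constant.*

Thus a degree bound makes the excess, measured in units of $p_{\max}$, independent of $n$ exactly when it is below $m$. For bounded overlap, we determine the growth in $m$ up to a factor $\log^3m$. For unbounded overlap, a polynomial gap in $m$ remains.

Our schedules distribute the $t$ longest jobs almost evenly, for all $t$ simultaneously. As a consequence, whenever $\Delta<m$, all loads can be kept within $O(d^4\log^{3/2}m)\,p_{\max}$ of the average. For sufficiently small jobs, this replaces the constant factors of [2, 16] at $m=\Delta+1$ by factors arbitrarily close to $1$.

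Section 2 combines a random schedule with a reserve of jobs that can still be moved. Section 3 contains the lower bounds. In Section 4 we show that every feasible schedule has a fractional combination of small rearrangements that points exactly towards the uniform fractional assignment. Rounding such combinations repeatedly shrinks the imbalance.

## 2 Polynomial Time Algorithms

We first express the excess through job counts and then construct schedules with nearly equal counts.

For a schedule $\sigma$ and $X\subseteq J$, define $D(X)\in\mathbb R^m$ by
$$D(X)_a=|X\cap\sigma^{-1}(a)|-|X|/m,$$
and let $\operatorname{disc}(\sigma)=\max_t\|D([t])\|_\infty$. A vector of job counts for $X$ is *equitable* if its entries lie in $\{\lfloor|X|/m\rfloor,\lceil|X|/m\rceil\}$ and sum to $|X|$. Round robin, which assigns the jobs $1,2,\dots$ cyclically, has equitable counts on every interval.

We write $N(v)$ and $N[v]$ for the open and closed neighborhoods of $v$. If $\Delta<m$, at most $m^r$ jobs lie within distance $r$ of a given job.

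**Lemma 1.** *Let $p_{n+1}=0$, $\delta_t=p_t-p_{t+1}$, and $r_t=t\bmod m$. The excess of $\sigma$ equals*
$$\frac12\sum_{t=1}^n\delta_t\left(\|D([t])\|_2^2-\frac{r_t(m-r_t)}m\right).$$
*It is at most $\frac m2\operatorname{disc}(\sigma)^2p_{\max}$. It is zero if and only if the counts on $[t]$ are equitable whenever $\delta_t>0$. Every load is within $\operatorname{disc}(\sigma)\,p_{\max}$ of the average load.*

*Proof.* Let $n_a(t)$ be the number of jobs of $[t]$ on machine $a$. The $i$-th longest job on a machine contributes $i$ times its length, and $p_j=\sum_{t\ge j}\delta_t$. Hence
$$\sum_jC_j=\sum_t\delta_t\sum_a\binom{n_a(t)+1}2=\frac12\sum_t\delta_t\left(t+\frac{t^2}m+\|D([t])\|_2^2\right).$$
The minimum of $\|D([t])\|_2^2$ is $r_t(m-r_t)/m$, attained exactly by equitable counts. Round robin attains it for all $t$. This proves the formula and the criterion for zero excess. The two bounds follow because $\sum_t\delta_t=p_{\max}$ and the load of $a$ is $\sum_t\delta_tn_a(t)$. ∎

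### 2.1 Sampling a Schedule from Lists

The following procedure is a version of the fractional list packing argument of Cambie, Cames van Batenburg, Davies, and Kang [5].

**Algorithm 1.** *Input:* a graph and lists $L(v)\subseteq[m]$ with $|L(v)|>\deg(v)$. Repeat the following until all jobs are assigned.

1. Take an unassigned job $v$ with a longest list, breaking ties by index.
2. Assign $v$ to a uniformly random machine $a\in L(v)$.
3. For each unassigned neighbor $u$, choose an injection $\iota:L(u)\to L(v)$ that is the identity on $L(u)\cap L(v)$, by a fixed rule depending only on the two lists. Delete $\iota^{-1}(a)$ from $L(u)$ if it exists. Otherwise, delete a uniformly random element of $L(u)$.

While $u$ is unassigned, let $x_u\in\mathbb R^m$ be the uniform distribution on its current list. Afterwards, let $x_u$ be the unit vector of its machine.

**Lemma 2.** *Algorithm 1 returns a feasible assignment, and each $x_u$ is a martingale. In particular, the machine of each job is uniform on its initial list. The order in which the jobs are assigned depends only on the graph and the initial list lengths.*

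*Proof.* A list loses exactly one element for each neighbor that is assigned. So the list lengths evolve deterministically and always exceed the number of unassigned neighbors. If $a\in L(u)$, then Step 3 deletes $a$, which gives feasibility. Each element of $L(u)$ is deleted with probability
$$\frac1{|L(v)|}+\left(1-\frac{|L(u)|}{|L(v)|}\right)\frac1{|L(u)|}=\frac1{|L(u)|}.$$
Thus an iteration preserves the expectation of every $x_u$. ∎

### 2.2 Balancing Many Large Sets at Once

A *set of switches* for a feasible schedule is a set $Z$ of jobs with pairwise disjoint closed neighborhoods. Each $z\in Z$ carries a *type* $(a,b)$ with $a\ne b$, such that $z$ is on $a$ and no neighbor of $z$ is on $b$. To *use* $z$ is to move it to $b$. Using any subset of $Z$ preserves feasibility, and the unused jobs remain switches.

**Lemma 3.** *Suppose that $\|D(X)\|_\infty\le\lambda$ and that $X$ contains at least $\lambda+1$ switches of each type. Then any equitable counts on $X$ can be reached by using switches in $X$. Fewer than $\lambda+1$ jobs enter or leave each machine.*

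*Proof.* Each count differs from its target by less than $\lambda+1$. While some machine $a$ is above its target, some machine $b$ is below its target, and we use a switch of type $(a,b)$. ∎

We need the algorithmic form of the Lovász Local Lemma.

**Theorem 4** ([14]). *Consider finitely many events determined by independent random variables. Suppose that each has probability at most $q$ and shares variables with at most $k$ events, itself included, where $k\ge2$ and $eqk\le1$. Then repeatedly resampling the variables of an occurring event avoids all events. The expected number of resamplings is at most the number of events.*

From now on, $\Lambda=cm^{16}$ for a sufficiently large absolute integer constant $c$.

**Lemma 5.** *Let $\Delta<m$, and let $G$ contain no $m$-clique. Let $J$ be partitioned into parts of size at least $\Lambda$, with equitable counts prescribed for each part. In expected polynomial time, one can find a feasible schedule with these counts and a set of switches that contains every type in every part.*

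*Proof.* We can split off sets of size $\Lambda$ from a large part and prescribe $\Lambda/m$ jobs per machine for them. So we may assume that all parts have size less than $2\Lambda$.

*Choosing the switches.* In each part, form as many disjoint chunks of $6m^4$ jobs as possible. Pick a uniformly random job from each chunk. For each pair of jobs in different chunks at distance at most $4$, consider the event that both are picked. Theorem 4 applies with $q=(6m^4)^{-2}$ and $k=12m^8$. We obtain a set $Z$ of jobs at pairwise distance at least $5$, with at least $\Lambda/(7m^4)$ jobs in each part. The balls of radius $2$ around these jobs are disjoint.

*The random schedule.* Let $z\in Z$. Since there is no $m$-clique, either $z$ has at most $m-2$ neighbors, or it has $m-1$ neighbors of which two are nonadjacent. In both cases, $N(z)$ has a feasible assignment to the machines $3,\dots,m$. Fix one and put $z$ on machine $1$. Then relabel the machines on $N[z]$ by a uniformly random permutation $\pi_z$, independently for each $z$. This makes $z$ a switch of type $(\pi_z(1),\pi_z(2))$.

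Give each remaining job the list of machines not used by its assigned neighbors, and run Algorithm 1 on the remaining jobs. The lists are long enough because $\Delta<m$. Their lengths do not depend on the permutations, since each remaining job has neighbors in at most one set $N[z]$.

*Concentration.* Fix a part $B$ and a machine $a$, and let $\lambda=\Lambda/(21m^6)$. Start with every $x_u$ uniform on $[m]$. Reveal the permutations one by one, and then the iterations of Algorithm 1. By symmetry and Lemma 2, $\sum_{u\in B}x_u(a)$ is a martingale. It starts at $|B|/m$ and ends at the number of jobs of $B$ on $a$.

Revealing $\pi_z$ changes it by at most the number of jobs of $B$ within distance $2$ of $z$. These numbers are at most $m^2$ and sum to at most $|B|$. Assigning $v$ changes it by at most $|N[v]\cap B|$. These numbers are at most $m$ and sum to at most $m|B|$. So the squares of all these bounds sum to at most $2m^2|B|\le4m^2\Lambda$. Azuma's inequality gives
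$$\Pr\big[\,|D(B)_a|>\lambda\,\big]\le2\exp\big(-\lambda^2/(8m^2\Lambda)\big).$$

The number of switches of a given type in $B$ is binomial, with at most $2\Lambda$ trials and mean at least $\Lambda/(7m^6)=3\lambda$. By Hoeffding's inequality, the same bound holds for the probability that it is below $2\lambda$.

Call $B$ *bad* if one of these events occurs for some machine or some type. This has probability at most
$$q=2m^2\exp(-cm^2/3528).$$

*Dependencies.* Each job makes at most $m$ random choices. Implement them by $m$ independent random permutations of $[m]$ attached to that job, each time taking the first element of the list in a fresh permutation.

If Algorithm 1 assigns $v$ before its neighbor $u$, then the list of $u$ at its turn is strictly shorter than the list of $v$ at its turn. Chains of influence within the algorithm therefore have at most $m-1$ edges. Each initial list depends only on a permutation at distance at most $2$. So the machine of a job depends only on variables within distance $m+1$.

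Each bad event thus shares variables with at most $k=2\Lambda m^{2m+2}$ bad events. For large $c$, we have $eqk\le1$ for all $m\ge2$. By Theorem 4, we find a schedule with no bad part.

Finally, apply Lemma 3 to every part. As $2\lambda\ge\lambda+2$, a switch of each type remains unused in each part. ∎

**Theorem 6.** *Let $\Delta<m$, and let $G$ contain no $m$-clique. If every processing time that occurs is shared by at least $\Lambda$ jobs, then the excess is zero and an optimal schedule can be found in expected polynomial time.*

*Proof.* Apply Lemma 5 to the classes of equal processing time, prescribing the counts of round robin. Lemma 1 shows that the excess is zero. ∎

The $m$-cliques can be handled separately, by the layer argument of [12].

**Lemma 7.** *Let $\Delta<m$, and let $J'$ be the set of jobs in no $m$-clique, in their inherited order. Every feasible schedule $\sigma'$ of $J'$ extends in polynomial time to a feasible schedule $\sigma$ with $\operatorname{disc}(\sigma)\le\operatorname{disc}(\sigma')+1$.*

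*Proof.* Every $m$-clique is a component of $G$. Cut $J\setminus J'$ into consecutive layers of $m$ jobs, and view each job as an edge between its clique and its layer. This bipartite multigraph is $m$-regular, so it splits into $m$ perfect matchings, one for each machine. The resulting counts are equitable on every prefix of $J\setminus J'$. A prefix of $J$ is the union of such a prefix and a prefix of $J'$. ∎

**Theorem 8.** *If $\Delta<m$, a feasible schedule with $\operatorname{disc}(\sigma)\le2\Lambda+1$, and hence with excess $m^{O(1)}p_{\max}$, can be found in expected polynomial time.*

*Proof.* By Lemma 7, it suffices to achieve $\operatorname{disc}(\sigma)\le2\Lambda$ when there is no $m$-clique. If $n<\Lambda$, a greedy coloring does this. Otherwise, cut $J$ into intervals with lengths in $[\Lambda,2\Lambda)$ and apply Lemma 5 with the counts of round robin. Every prefix consists of a prefix with equitable counts and at most $2\Lambda-1$ further jobs. ∎

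## 3 Lower Bounds and Hardness Results

We show that the excess can grow linearly in $m$, that one more conflict per job makes it unbounded, and that computing it is hard. The first construction adapts the standard complete bipartite obstruction to strong colorings.

**Theorem 9.** *If $3$ divides $m$, there is an instance with $\Delta=m-1$, in which each job lies in at most two cliques, whose excess is at least $mp_{\max}/24$.*

*Proof.* Take disjoint sets $A_1,A_2,B_1,B_2$ of $m/3$ jobs each, and make each $A_i\cup B_j$ a clique. Let $X_1$ consist of $A_1\cup A_2$ and $m/3$ isolated jobs, all of length $2$. Let $X_2$ consist of $B_1\cup B_2$ and $m/3$ further isolated jobs, all of length $1$.

In a feasible schedule, $A_1\cup A_2$ and $B_1\cup B_2$ use disjoint sets of machines, so one of them uses at most $m/2$. The corresponding $X_i$ misses at least $m/6$ machines. As $D(X_i)$ is integral with sum zero, we have $\|D(X_i)\|_2^2\ge\|D(X_i)\|_1\ge m/3$. By Lemma 1, the excess is
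$$\tfrac12\big(\|D(X_1)\|_2^2+\|D(X_1)+D(X_2)\|_2^2\big)\ge\tfrac14\|D(X_i)\|_2^2\ge m/12.\qquad∎$$

This instance also explains the assumptions of Theorem 6. Adding separate $m$-cliques to $X_1$ and $X_2$ does not change the excess, so $m$-cliques must be excluded. Adding an $(m-1)$-clique and an isolated job to $X_i$ changes $D(X_i)$ by at most $2$ in $\ell_1$-norm. After $\lceil m/6\rceil-1$ such additions to both classes, the excess is still positive. Hence $\Lambda$ cannot be replaced by $m^2/6$.

The next construction is in the spirit of Hoffman's tree example in discrepancy theory and of the lower bound for three permutations [15].

**Theorem 10.** *For all $m,h\ge2$, there is a feasible instance with $\Delta=m$ and $n\le2(m+1)h^h$, in which each job lies in at most two cliques, whose excess is at least $(h/84-m/8)\,p_{\max}$. For fixed $m$, this is $\Omega(\log n/\log\log n)\,p_{\max}$.*

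*Proof.* Take the complete $h$-ary tree of depth $h$. For each node $v$ other than the root, create jobs $j_v,j'_v$ and a set $Y_v$ of $m-1$ jobs. Make $Y_v\cup\{j_v\}$ and $Y_v\cup\{j_v'\}$ cliques. Feasible schedules exist. In each of them, $j_v$ and $j'_v$ share the one machine not used by $Y_v$. Writing $\xi_v=D(\{j_v\})$, we get
$$D(\{j'_v\})=\xi_v,\qquad D(Y_v)=-\xi_v,\qquad\|\xi_v\|_2^2=1-1/m\ge1/2.$$

Order the jobs as follows. Traverse the tree depth first, listing $j_v$ on entering $v$ and $Y_v$ on leaving it. Then, for each inner node $u$, append an interval $I_u$ consisting of the jobs $j'_v$ of its children.

We define the processing times through the differences $\delta_t$, which start at zero. For each leaf $v$, add $h^{-h}$ at the position of $j_v$. For each inner node $u$ of depth $i$, add $h^{-i-1}$ at the position just before $I_u$ and at the last position of $I_u$. Then $p_{\max}=\sum_t\delta_t=3$. Scaling by $h^h$ would make all lengths positive integers.

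Fix a feasible schedule. Let $Q=\sum_t\delta_t\|D([t])\|_2^2$ and $g_u=D(I_u)$, and let $v_0,\dots,v_h$ be a uniformly random path from the root to a leaf. On the prefix ending at $j_{v_h}$, the vector $D$ equals $\sum_{i=1}^h\xi_{v_i}$. Each $g_u$ is the difference of the vectors $D$ on two prefixes. By the choice of the $\delta_t$,
$$\mathbb E\Big\|\sum_{i=1}^h\xi_{v_i}\Big\|_2^2\le Q,\qquad\sum_{i=0}^{h-1}\mathbb E\|g_{v_i}\|_2^2\le2hQ.$$

The vectors $\zeta_i=\xi_{v_i}-g_{v_{i-1}}/h$ are martingale differences. Therefore
$$\mathbb E\Big\|\sum_i\zeta_i\Big\|_2^2=\sum_{i=1}^h\Big(1-\frac1m-\frac{\mathbb E\|g_{v_{i-1}}\|_2^2}{h^2}\Big)\ge\frac h2-Q.$$
By the Cauchy–Schwarz inequality, the left side is at most $2Q+\frac2h\cdot2hQ=6Q$. Thus $Q\ge h/14$. Since $r_t(m-r_t)/m\le m/4$, Lemma 1 bounds the excess from below by $\frac12(h/14-3m/4)$, as claimed. ∎

**Theorem 11.** *For every fixed $m\ge3$, it is strongly NP-complete to decide whether an instance with $\Delta<m$ has excess zero.*

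*Proof.* Membership in NP is clear. We reduce from $m$-colorability of a graph $H$ without isolated vertices. For each vertex of degree $k$, take a full binary tree with $k$ leaves and create a job for each node. We arrange all jobs in layers of size $m$:

- For each inner node $z$, add $m-1$ jobs, each incompatible with the two children of $z$. These jobs and $z$ form a layer.
- For each edge $uv$ of $H$, form a layer from an unused leaf of the tree of $u$, an unused leaf of the tree of $v$, and $m-2$ new isolated jobs.

All degrees are at most $\max\{2,m-1\}<m$. Give the jobs of the $i$-th layer length $i$. By Lemma 1, a schedule has excess zero exactly when every layer uses every machine once.

In a feasible schedule of this kind, both children of an inner node $z$ must be on the machine of $z$. So each tree occupies a single machine, and the edge layers show that this is a proper coloring of $H$.

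Conversely, given a proper coloring of $H$, put each tree on the machine given by its color and complete each layer with the unused machines. This schedule is feasible and has excess zero. ∎

## 4 Nearly Tight Results for Bounded Overlap

This section proves our main result.

**Theorem 12.** *If $\Delta<m$, there is a feasible schedule with $\operatorname{disc}(\sigma)=O(d^4\log^{3/2}m)$. Its excess is $O(d^8m\log^3m)\,p_{\max}$, and every load is within $O(d^4\log^{3/2}m)\,p_{\max}$ of the average. The implied constants are absolute.*

As $d\le m-1$, every graph with $\Delta<m$ has excess $O(m^9\log^3m)\,p_{\max}$. We first develop a rounding tool, then construct the fractional solution to be rounded, and finally iterate.

**Vector balancing.** We use the following statement, conjectured by Komlós and recently proved by Guo, Fang, and Lu [7]. For completeness, the appendix reproduces the short proof due to Karingula and Lovett [13].

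**Proposition 13** ([7, 13]). *There is an absolute integer constant $K$ such that any vectors $v_1,\dots,v_k\in\mathbb R^N$ with $\|v_i\|_2\le1$ admit signs $\varepsilon_i\in\{\pm1\}$ with $\|\sum_i\varepsilon_iv_i\|_\infty\le K$.*

### 4.1 Rounding to an Independent Set

The next proof follows the halving scheme of Alon [1], with Proposition 13 in place of random splitting.

**Lemma 14.** *There are absolute constants $c_0\in(0,1/2]$ and $C_0$ with the following property. Let $\Gamma$ be a finite graph whose vertices $\mu$ have weights $y_\mu\ge0$ and vectors $v_\mu$ with $\|v_\mu\|_2\le1$. If every closed neighborhood has weight at most $c_0$, then some independent set $I$ satisfies*
$$\Big\|\sum_{\mu\in I}v_\mu-\sum_\mu y_\mu v_\mu\Big\|_\infty\le C_0.$$

*Proof.* Let $r=2(1+3K)^2$ and $c_0=2^{-r}$. Round the weights down to multiples of $2^{-k}$, with $k\ge r$ so large that $\sum y_\mu v_\mu$ changes by at most $1$ in each coordinate. Replace each $\mu$ by a clique of $2^ky_\mu$ copies, and join the copies of adjacent vertices. The new graph has maximum degree at most $2^{k-r}$. Call its vertex set $U_0$, and write $v(U)=\sum_{\mu\in U}v_\mu$.

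We construct $U_0\supseteq\dots\supseteq U_k$ such that $U_k$ is independent and
$$\|2v(U_{i+1})-v(U_i)\|_\infty\le2K.\tag{1}$$
Telescoping then gives $\|v(U_k)-2^{-k}v(U_0)\|_\infty\le2K$. Since $U_k$ contains at most one copy of each vertex, the lemma follows with $C_0=2K+1$.

*The first $k-r$ steps.* Suppose that the graph on $U_i$ has maximum degree at most $\theta^2$, where $\theta>0$. Append to each $v_\mu$ the indicator vector of its neighborhood in $U_i$, divided by $\theta$. The extended vectors have norm at most $2$. Choose signs by Proposition 13, and let $U_{i+1}$ consist of the vertices with sign $+1$.

Then (1) holds, and the new maximum degree is at most
$$\theta^2/2+K\theta\le(\theta+K)^2/2.$$
We start from $\theta=2^{(k-r)/2}$ and apply $\theta\mapsto(\theta+K)/\sqrt2$ a total of $k-r$ times. This yields $\theta\le1+3K$. A greedy edge coloring now partitions the remaining edges into $r$ matchings.

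*The last $r$ steps.* Treat one matching in each step. Apply Proposition 13 to the vectors $v_\mu-v_\nu$ for its edges $\mu\nu$ inside $U_i$, together with the vectors of the other vertices of $U_i$. All norms are at most $2$. This gives signs to the vertices of $U_i$, with opposite signs at the ends of each matching edge. Keeping the vertices with sign $+1$ satisfies (1) and removes all edges of the matching. ∎

### 4.2 Small Moves Towards the Uniform Assignment

A *move* for a feasible schedule $\sigma$ sends each job of some nonempty set to a different machine, such that the result is feasible. Bernshteyn and Conley [4] use small moves to balance the color classes as a whole. To balance many sets at once, we need an identity that holds for every single job.

**Lemma 15.** *Let $\Delta<m$, and let $\sigma$ be feasible. There is a finite family of moves with nonnegative weights, each changing at most $d^2+1$ jobs, with the following property. For every job $u$ and every machine $b\ne\sigma(u)$, the moves that send $u$ to $b$ have total weight exactly $1$.*

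*Proof.* Let $k_b(u)\le d$ be the number of neighbors of $u$ on machine $b$. Let
$$F(u)=\{b\ne\sigma(u):k_b(u)=0\}$$
be the set of *free* machines of $u$. Since $\sum_bk_b(u)\le m-1$,
$$|F(u)|\ge\sum_{b:\,k_b(u)>0}\big(k_b(u)-1\big).\tag{2}$$

Fix two machines $a,b$. Let $H$ be the graph induced by their jobs, with isolated vertices removed. A job of $H$ *flips* if it goes to the other machine in $\{a,b\}$. For $u\in V(H)$, the set $F(u)$ contains neither $a$ nor $b$, and $|F(u)|\ge\deg_H(u)-1$.

An inclusion-minimal edge cover partitions $V(H)$ into stars with at least two vertices each. If $u\in N_H[S]$ for a star $S$, then $S$ contains a neighbor of $u$. Hence $u$ lies in $N_H[S]$ for at most $\deg_H(u)$ stars. Also $|N_H[S]|\le d^2+1$, because this set lies within distance $2$ of the center of $S$.

*A random move for each star.* Fix $\alpha\in[0,1]^{V(H)}$ and a star $S$. Form $A\subseteq S$ by including each $u$ independently with probability $\alpha_u$, and let $W=N_H[A]$. Flip all jobs of $A$. Give each $u\in W\setminus A$ the list $F(u)$, and add the other machine of $\{a,b\}$ to this list if $N_H(u)\subseteq W$. Reassign $W\setminus A$ by Algorithm 1.

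The lists are long enough, because every $u\in W\setminus A$ has a neighbor in $A$:

- If $N_H(u)\subseteq W$, then $u$ has at most $\deg_H(u)-1$ neighbors in $W\setminus A$, and its list has length at least $\deg_H(u)$.
- Otherwise, $u$ has at most $\deg_H(u)-2$ neighbors there, and its list has length at least $\deg_H(u)-1$.

The result is feasible. A job flips only if all its neighbors in $H$ leave their machine, and its other neighbors are on neither $a$ nor $b$. A job sent to a free machine could conflict only with another job of $W\setminus A$, which Algorithm 1 prevents.

*Choosing $\alpha$.* Let $\varphi_u(\alpha)$ be the sum, over all stars, of the probability that $u$ flips. This is a polynomial in $\alpha$. If $\alpha_u=1$, then $\varphi_u(\alpha)\ge1$. If $\alpha_u=0$, then by Lemma 2 each of at most $\deg_H(u)$ stars flips $u$ with probability at most $1/\deg_H(u)$, so $\varphi_u(\alpha)\le1$.

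By Brouwer's theorem, the map given by
$$\alpha_u\mapsto\min\{1,\max\{0,\alpha_u+1-\varphi_u(\alpha)\}\}$$
has a fixed point. By the two boundary inequalities, this point satisfies $\varphi_u(\alpha)=1$ for all $u$. For this $\alpha$, include every nonempty outcome for every star in the family, with its probability as weight.

*Completing the family.* The moves just constructed change $u$ with total weight at most $\deg_H(u)$, of which exactly $1$ is spent on flips. By Lemma 2, the rest is shared equally among the machines of $F(u)$.

Carry out this construction for all pairs of machines. Then each machine $b$ with $k_b(u)>0$ receives $u$ with weight exactly $1$. By (2), each free machine receives $u$ with weight at most $1$. Supply the missing weight by moves that send $u$ alone to a free machine. ∎

### 4.3 Reducing the Imbalance

*Proof of Theorem 12.* By Lemma 1, it suffices to bound $\operatorname{disc}(\sigma)$. By Lemma 7, we may assume that there is no $m$-clique. Put
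$$s=d^2+1,\qquad\eta=\frac{c_0}{2s}\le\frac14,\qquad R=C_0s\sqrt{2h+3},$$
where $h$ is the least positive integer with
$$\frac{2^h/(2\Lambda)-2}{3(4\Lambda)^4}\ge\frac{2R}\eta+2.\tag{3}$$
Since $s\le m^2$, we have $h=O(\log m)$.

A *dyadic interval* is a set $\{i2^k+1,\dots,(i+1)2^k\}\subseteq J$ with $0\le k\le h$. Those with $k=h$ are called *blocks*.

*The initial schedule.* Start with the schedule from the proof of Theorem 8 and the switches provided by Lemma 5. Every dyadic interval $X$ satisfies $\|D(X)\|_\infty\le4\Lambda$. Every block contains at least $2^h/(2\Lambda)-2$ whole parts, and hence at least that many switches of each type. If $n<\Lambda$, there are no blocks and no switches are needed.

*One round.* Take the moves $\mu$ and weights $w_\mu$ of Lemma 15 for the current schedule, and set $y_\mu=\eta w_\mu/m$. Join two moves in a graph $\Gamma$ if they change a common job or send two adjacent jobs to the same machine. The moves of an independent set of $\Gamma$ can be performed together, and the result is feasible.

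Suppose that a move sends $u$ to $b$. The moves that change $u$ have total $w$-weight $m-1$. Those that send a neighbor of $u$ to $b$ have total $w$-weight at most $m-1$. So every closed neighborhood in $\Gamma$ has $y$-weight at most $2s\eta=c_0$.

A move *destroys* a switch $z$ of type $(a,b)$ if it changes $z$ or sends a neighbor of $z$ to $b$. By the same count, the moves destroying a given switch have $y$-weight at most $2\eta$.

Give each move a vector with two kinds of coordinates:

- For each dyadic interval $X$ and machine $a$, the change that the move causes in $D(X)_a$.
- For each block and type, the number of switches of that type in the block that the move destroys.

Each changed job alters at most $2(h+1)$ coordinates of the first kind by one. It also lies in the closed neighborhood of at most one switch. Hence all vectors have norm at most $s\sqrt{2h+3}$.

If $\ell$ jobs of $X$ are on $a$, then by Lemma 15 the $y$-weighted sum of coordinate $(X,a)$ is
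$$\frac\eta m\big((|X|-\ell)-(m-1)\ell\big)=-\eta D(X)_a.$$
Apply Lemma 14 to the scaled vectors, perform the selected moves, and discard the destroyed switches. Let $\nu$ be the number of switches of a given type in a given block, and mark the new values by primes. We obtain
$$\|D'(X)\|_\infty\le(1-\eta)\|D(X)\|_\infty+R,\qquad\nu'\ge(1-2\eta)\nu-R.$$

*Iteration.* Perform $T=\lceil\ln(4\Lambda)/\eta\rceil$ rounds. Afterwards, every dyadic interval satisfies
$$\|D(X)\|_\infty\le\lambda:=1+R/\eta.$$
Moreover, $(1-2\eta)^T\ge e^{-4\eta T}\ge(4\Lambda)^{-4}/3$. By (3), the number of switches of each type left in each block is at least
$$2R/\eta+2-R/(2\eta)\ge\lambda+1.$$

*Final correction.* Use Lemma 3 to give each block the counts of round robin. Any prefix of $J$ consists of whole blocks followed by at most $h$ dyadic intervals. The whole blocks together have equitable counts. On the rest of the prefix, each entry of $D$ had absolute value at most $h\lambda$ before the correction and has changed by less than $\lambda+1$. Therefore
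$$\operatorname{disc}(\sigma)\le(h+1)\lambda+2=O(s^2h^{3/2})=O(d^4\log^{3/2}m).\qquad∎$$

## 5 Open Problems

The main remaining question is whether $\Delta<m$ always allows a schedule with $\operatorname{disc}(\sigma)=O(1)$. This would give excess $O(m)\,p_{\max}$ and match Theorem 9. Our proof uses $d$ only to bound the number of neighbors of a job on one machine. Keeping this number polylogarithmic during the iteration would therefore give a nearly tight bound for all graphs with $\Delta<m$.

Theorem 12 relies on a fixed point argument, and a polynomial time version would be of interest. The multiplicity needed in Theorem 6 is only known to lie between order $m^2$ and order $m^{16}$. Finally, disjoint cliques also generalize to matroids, for which the makespan is studied in [3]. The excess can be defined in the same way there.

## Appendix: Proof of Proposition 13

This argument is that of [13]. For a distribution $P$ and a vector $u$, let $\tau(P,u)$ be the total variation distance between $P$ and its translate by $u$.

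**Claim.** *If $P$ is finitely supported and $\tau(P,6v_i)\le1/3$ for $i=1,\dots,k$, then there are signs with $\operatorname{mean}(P)+\sum_i\varepsilon_iv_i\in\operatorname{conv}(\operatorname{supp}P)$.*

*Proof.* We use induction on $k$, in all dimensions at once. The case $k=0$ is clear. Let $w=3v_k$, and define a distribution in one more dimension by
$$P'(x,0)=\tfrac12\max\{P(x+w),P(x-w)\},\qquad P'(x,1)=\tfrac12\min\{P(x+w),P(x-w)\}.$$
Its mean is $(\operatorname{mean}(P),\beta)$, where $\beta=(1-\tau(P,2w))/2\ge1/3$. Sorting two pairs of numbers does not increase their $\ell_1$-distance, so $\tau(P',(u,0))\le\tau(P,u)$ for all $u$.

By induction, there are signs for which $z=\operatorname{mean}(P)+\sum_{i<k}\varepsilon_iv_i$ satisfies $(z,\beta)\in\operatorname{conv}(\operatorname{supp}P')$. In such a convex combination, the points $(x,1)$ have total weight $\beta$, and for each of them both $x+w$ and $x-w$ lie in $\operatorname{supp}P$. For each point $(x,0)$, at least one of the two does.

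Fix such a choice for the points $(x,0)$, and vary the mixture of the two choices for the points $(x,1)$. We obtain a number $\rho$ with $|\rho|\le1-\beta\le2/3$ such that
$$z+(\rho+\theta)w\in\operatorname{conv}(\operatorname{supp}P)\qquad\text{whenever }|\theta|\le\beta.$$
One of $\pm1/3$ lies within $1/3$ of $\rho$, and this gives the last sign. ∎

To prove the proposition, we may assume by continuity that the $v_i$ are rational, with common denominator $q$. Let $K=29$. Define $g(t)=K^{-1/2}\cos(\pi t/(2K))$ on $[-K,K]$ and $g=0$ elsewhere, and let $f(x)=\prod_jg(x_j)$. Then $f^2$ is a probability density.

Since $\int gg'=0$, we have $\|\partial_uf\|_2=\pi\|u\|_2/(2K)$. For $\|u\|_2\le6$, the Cauchy–Schwarz inequality gives
$$\tau(f^2,u)\le\|f-f(\cdot-u)\|_2\le\|\partial_uf\|_2\le3\pi/K\le1/3.$$
Let $P$ arise by rounding a sample from $f^2$ to the nearest point of $q^{-1}\mathbb Z^N$. Rounding commutes with translation by $6v_i$, so $\tau(P,6v_i)\le1/3$. The distribution $P$ has mean zero and finite support in $[-K,K]^N$. The claim gives the required signs. ∎

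## References

1. N. Alon. The strong chromatic number of a graph. *Random Structures & Algorithms*, 1992.
2. S. Barman and V. Viswanathan. Equitable colorings of vertex-weighted graphs. arXiv:2605.09320, 2026.
3. K. Bérczi, S. Liu, V. Reis, and J. Tarnawski. Weighted equitability and matroid-constrained discrepancy. arXiv:2608.13983, 2026.
4. A. Bernshteyn and C. T. Conley. Equitable colorings of Borel graphs. arXiv:1908.10475, 2019.
5. S. Cambie, W. Cames van Batenburg, E. Davies, and R. J. Kang. List packing number of bounded degree graphs. *Combinatorics, Probability and Computing*, 2024.
6. S. Das and A. Wiese. On minimizing the makespan when some jobs cannot be assigned on the same machine. *ESA*, 2017.
7. S. Guo, E. X. Fang, and J. Lu. Vector balancing and directional total variation. Preprint, 2026.
8. A. Hajnal and E. Szemerédi. Proof of a conjecture of P. Erdős. *Combinatorial Theory and its Applications II*, 1970.
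9. I. Haviv. Fair allocation under conflict constraints via strong colorability. arXiv:2607.01059, 2026.
10. P. E. Haxell. On the strong chromatic number. *Combinatorics, Probability and Computing*, 2004.
11. H. Hummel and M. L. Hetland. Fair allocation of conflicting items. *Autonomous Agents and Multi-Agent Systems*, 2022.
12. K. Jansen, A. Lassota, M. Maack, and T. Pikies. Total completion time minimization for scheduling with incompatibility cliques. *ICAPS*, 2021. arXiv:2011.06150.
13. S. R. Karingula and S. Lovett. An elementary proof of the Komlós conjecture. Preprint, 2026.
14. R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 2010.
15. A. Newman, O. Neiman, and A. Nikolov. Beck's three permutations conjecture: a counterexample and some consequences. *FOCS*, 2012.
16. S. Pemmaraju and A. Srinivasan. The randomized coloring procedure with symmetry-breaking. *ICALP*, 2008.
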